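\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pf}[1]{\vskip 8pt\noindent\textbf{Proof of #1.}}

\begin{document}
\begin{center}
{\bf\Large Optimal Run Sizes for Active Learning with\\[4pt] Quantitative-Sequence Factors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}{\bf Abstract:}
An experiment with quantitative-sequence (QS) factors seeks the best quantities and the best order for $k$ components. We study how many runs are needed to come within $\eps$ of the global optimum when $k$ is large and no additive or parametric model is known to hold. We assume that the order positions have an unknown $t$-dimensional latent mapping and that $r$-factor interactions are at most $M_r/k^r$. For noiseless experiments and log-convex $M_r$, the run size is linear in $k$ if $\sum_r M_r/M_{r+1}$ diverges, and exponential otherwise. The linear case covers analytic dynamical systems with a hidden state of any dimension. For this analytic class and $t\ge2$, the optimal run size is $k\eps^{-(t+1)}$ up to powers of $\log(1/\eps)$, and the lower bound holds already for additive responses with a known mapping. Interactions of all orders and ignorance of the mapping therefore cost almost nothing. Noise changes the answer: with interactions up to order $d\ge2$, the optimal run size becomes $k^{d+o(1)}$.
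\end{quote}

\section{Introduction}

Many experiments must decide how much of each component to use and when to apply it. Drug combinations and job schedules are typical cases. \citet{xiao2022} called such inputs quantitative-sequence (QS) factors. Their method, QS-learning, fits a mapping-based additive Gaussian process (MaGP) and selects each new run by expected improvement. It can be very economical. In one of their scheduling studies, about 70 runs produced a better setting than a random search with 72,000.

The available theory does not explain this economy. The convergence statements of \citet{xiao2022} enumerate all $k!$ sequences of $k$ components and give rates of the form $n^{-a/k}$ after $n$ runs, so the run sizes they guarantee grow faster than exponentially in $k$. An analysis of the additive model alone would not settle the matter, because the scheduling response is not additive, and drugs are combined precisely because they interact. This leaves a basic question: how many runs does it take to find a nearly optimal QS setting, and which property of the response decides the answer?

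We answer this question for large $k$ under two assumptions that are familiar to experimenters. One is the shared latent mapping of \citet{xiao2022}: the order positions correspond to unknown points in $t$ dimensions, and nearby points act similarly. The other is a quantitative form of the effect hierarchy principle \citep{wu2009}: every $r$-factor interaction is at most $M_r/k^r$. Table~\ref{tab:main} displays the results.

\begin{table}[ht]
\centering
\caption{Optimal run sizes for a small fixed accuracy $\eps$ as $k\to\infty$, with $t\ge2$. The first three noiseless entries hold up to constants and powers of $\log(1/\eps)$.}
\label{tab:main}
\small
\begin{tabular}{llll}
\toprule
Interactions & Example & Noiseless & Noisy\\
\midrule
None & MaGP structure & $k\eps^{-(t+1)}$ & $k^{2+o(1)}$\\
Up to order $d\ge2$ & pairwise ordering, triplet models & $k\eps^{-(t+1)}$ & $k^{d+o(1)}$\\
$M_r=2\Lambda^{r-1}r!$ & analytic hidden dynamics & $k\eps^{-(t+1)}$ & $k^{\Theta(\log(1/\eps))}$\\
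$\sum M_r/M_{r+1}=\infty$ & & $\Theta_\eps(k)$ & polynomial\\
$\sum M_r/M_{r+1}<\infty$ & smooth threshold response & $e^{\Theta_\eps(k)}$ & at least $e^{\Omega(k)}$\\
\bottomrule
\end{tabular}
\end{table}

This work makes three contributions. First, we give a sequential scheme that comes within $\eps$ of the \emph{global} optimum in $O(k)$ runs. It fits only additive models in its main stage, and it estimates neither the mapping nor the full set of interactions. Second, we prove matching lower bounds. They identify the number of runs per component up to logarithmic factors, and they show that the boundary between linear and exponential run sizes is exactly the Denjoy--Carleman condition for quasi-analyticity. Third, we find the exponent of $k$ for noisy experiments with interactions of bounded order, which separates physical experiments from computer experiments.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} introduces the model. Section~\ref{sec:alg} presents the sequential scheme, Section~\ref{sec:opt} establishes its optimality, and Section~\ref{sec:noise} treats noise. Section~\ref{sec:dis} discusses limitations. The proofs are collected in the Supplementary Materials.

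\section{Brief Literature Review}\label{sec:lit}

Most work on sequence factors starts from a linear model. The pairwise ordering (PWO) model \citep{van1995,voelkel2019} has $1+k(k-1)/2$ parameters, the component-position (CP) model \citep{yang2021} has $1+(k-1)^2$, and the triplet model \citep{mee2020} has order $k^3$. A design that estimates one of these models needs at least that many runs; see \citet{georgiou2026} for recent optimality results. \citet{xiao2022} and \citet{wang2025} constructed space-filling QS designs with as few as $k$ runs. Their criteria concern distance and balance, and do not bound the quality of the setting eventually chosen.

Regret bounds for Gaussian process optimization \citep{srinivas2010} can be polynomial in the dimension when the response is a sum of low-dimensional terms \citep{kandasamy2015}. They do not give this conclusion when all components interact. For noisy low-rank polynomials and ridge functions on a Euclidean ball, the degree is known to govern the exponent of the dimension \citep{huang2021,rajaraman2024}. Section~\ref{sec:noise} finds the same exponent for QS responses without a rank assumption.

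The closest methods come from dense combinatorial optimization. There, a polynomial of fixed degree with accessible coefficients is optimized by guessing the optimum on a small random sample \citep{goldreich1998,arora1999}, or by a low-rank approximation \citep{frieze1999}. \citet{arora2002} treated permutations in this way. Our batchwise greedy argument is due to \citet{goldreich1998}. The present problem differs in that the response is a black box of unbounded degree, the geometry of the positions is unknown, and the number of runs per component must be nearly optimal. We handle the degree by extrapolating from a few derivatives, as in optimal recovery \citep{micchelli1977} and the interpolation method of \citet{barvinok2016}. To our knowledge, no earlier result gives a linear run size for this class of responses or characterizes when one is possible.

\section{Mapping-based Hierarchical Model}\label{sec:model}

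\subsection{Model Formulation}

A run is $\bw=(\bx,\bo)$, where $x_h\in[0,1]$ is the quantity of component $h$, $o_h$ is its position, and $\bo$ is a permutation of $1,\ldots,k$. The output is $f(\bw)$ plus an independent $N(0,\tau^2)$ error, with $\tau=0$ for a computer experiment. Our first assumption is that there are points $\delta_1,\ldots,\delta_k\in[0,1]^t$, unknown to the experimenter, such that
\begin{equation}\label{eq:map}
|f(\bw)-f(\bw')|\le\frac1k\sum_{h=1}^k\left(|x_h-x_h'|+\|\delta_{o_h}-\delta_{o_h'}\|_\infty\right)\quad\text{for all }\bw,\bw'.
\end{equation}
This fixes the scale: the range of $f$ is at most $2$.

A \emph{move} either resets the quantity of one component to a given value or exchanges the positions of two given components. Moves are \emph{disjoint} if they involve different components. Disjoint moves $\pi_1,\ldots,\pi_r$ commute and define a $2^r$ factorial experiment around any run. Our second assumption bounds its highest-order contrast:
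\begin{equation}\label{eq:hier}
\Big|\sum_{S\subseteq\{1,\ldots,r\}}(-1)^{r-|S|}f(\pi_S\bw)\Big|\le\frac{M_r}{k^r},
\end{equation}
where $\pi_S$ applies the moves indexed by $S$. We call this contrast an $r$-fold difference. By \eqref{eq:map} we may always take $M_1=2$, and we do so.

Let $\cF_k(t,M)$ consist of all $f$ that satisfy \eqref{eq:map} for some mapping and \eqref{eq:hier} for all $r$, all runs and all disjoint moves. Neither $t\ge1$ nor the sequence $M=(M_r)$ depends on $k$. We say that $M$
\begin{itemize}
\item has \emph{order $d$} if $M_r>0$ for $r\le d$ and $M_r=0$ for $r>d$;
\item is \emph{analytic} if $M_r=2\Lambda^{r-1}r!$ for some $\Lambda\ge1$;
\item is \emph{log-convex} if it is positive and $M_{r+1}/M_r$ is nondecreasing.
\end{itemize}

A strategy chooses runs sequentially, possibly at random, and then recommends a setting $\widehat\bw$. It may depend on $k,t,M,\tau$ and $\eps$. Its regret is $\max f-\E f(\widehat\bw)$. The \emph{optimal run size} $N_\tau(k,\eps)$ is the least $n$ for which some strategy with at most $n$ runs has regret at most $\eps$ on every $f\in\cF_k(t,M)$. Throughout, $0<\eps\le1/2$, and $k\to\infty$ with the other quantities fixed.

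\subsection{Model Coverage}

To verify \eqref{eq:map}, it suffices to show that changing $x_h$ to $x_h'$ changes $f$ by at most $|x_h-x_h'|/k$, and that exchanging the occupants of positions $j,j'$ changes it by at most $\|\delta_j-\delta_{j'}\|_\infty/k$. Indeed, a cycle $(j_1\cdots j_l)$ is the product of the exchanges $(j_1\,j_2),\ldots,(j_{l-1}\,j_l)$.

\begin{example}\label{ex:add}
The structure underlying the MaGP model is $f(\bw)=k^{-1}\sum_hf_h(x_h,\delta_{o_h})$. If each $f_h$ is $1$-Lipschitz in the maximum norm, then $f\in\cF_k(t,M)$ for every $M$, since all differences of order at least two vanish. We call such responses additive.
\end{example}

\begin{example}
Let $f=k^{-d}\sum_{|T|=d}f_T$, where $f_T$ is bounded by one, depends only on the quantities and relative order of the components in $T$, and is $1$-Lipschitz in the quantities. PWO and triplet models with bounded, normalized coefficients have this form. Only sets $T$ that meet all $r$ moves contribute to \eqref{eq:hier}. Exchanging positions $j,j'$ affects $O(|j-j'|k^{d-2})$ terms. Hence a constant multiple of $f$ lies in a class of order $d$, with $\delta_j=j/k$.
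\end{example}

Order usually matters because each component acts on a state left behind by its predecessors. Let $\alpha_j$ be the component in position $j$, and consider
\begin{equation}\label{eq:state}
v_j=v_{j-1}+\frac1kV_{\alpha_j}(x_{\alpha_j},u_j,v_{j-1})\quad(j=1,\ldots,k),\qquad f(\bw)=\psi(v_k).
\end{equation}
The state lies in a real coordinate space of any dimension, and we fix any norm on the corresponding complex space. The vector $u_j\in[0,1]^{t-1}$ describes the conditions at position $j$. None of $v_0,V_h,u_j,\psi$ is known, and the state is never observed.

\begin{theorem}\label{thm:state}
Suppose that $\psi$ and all $V_h(x,u,\cdot)$ are holomorphic and bounded in norm by $B$ on the complex $\rho$-neighborhood of the set of attainable states, and that $V_h$ is $B$-Lipschitz in $(x,u)$ for the maximum norm. Then there are $C$ and $\Lambda$, depending only on $B$ and $\rho$, such that the response \eqref{eq:state} satisfies $f/C\in\cF_k(t,M)$ with $M_r=2\Lambda^{r-1}r!$ and $\delta_j=(j/k,u_j)$.
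\end{theorem}

The theorem covers analytic kinetics in which each drug acts for a $1/k$ share of the treatment time. It also covers the normalized scheduling profit of \citet{xiao2022}, namely $k^{-1}\sum_j\{w_0x_{\alpha_j}-w_j(T_j/k)^2\}$, where $T_j=\sum_{l\le j}x_{\alpha_l}$, $w_j\in[0,1]$ and $w_0$ is bounded. Here the state consists of elapsed time and accumulated profit, and the mapping $(j/k,w_j)$ is two-dimensional.

\section{Active Learning with a Linear Run Size}\label{sec:alg}

In this section $\tau=0$. We first turn the QS experiment into a factorial one. We then show how to measure the effect of a factor at a setting that we know only in small part.

\subsection{Random Blocks}

Shuffle the components and the positions, and cut each list into $K=\lfloor k/b\rfloor$ groups of size $b$. Confine the $i$th group of components to the $i$th group of positions, and call this pair block $i$. Hold the leftover components fixed, and restrict the quantities to $s$ equally spaced values. Each block is now a factor with a set $\Omega$ of $b!s^b$ levels. Write $g(z)$ for the response at $z\in\Omega^K$, and put
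\[
A_r=2^rM_r,\qquad \ell_1(\eta)=1/\eta,\qquad\ell_2(\eta)=\log^2(1/\eta),\qquad\ell_t(\eta)=1\ \ (t\ge3).
\]

\begin{lemma}\label{lem:block}
For $0<\eta\le1/2$, there are integers $s\le5/\eta$ and $4\le b\le C_t\ell_t(\eta)\eta^{-t}$ such that the following hold for all large $k$ and all $f\in\cF_k(t,M)$.\\
(i) $\E\max g\ge\max f-\eta$.\\
(ii) Every $r$-fold difference of $g$ in $r$ distinct blocks is at most $A_r/K^r$ in absolute value.\\
(iii) There is a fixed set $\Omega_0\subseteq\Omega$ of at most $b^2s$ levels with the following property. If all blocks but one are held fixed, then the model $\sum_ha_h(x_h,o_h)$ fitted on $\Omega_0$ predicts $g$ at all levels of the remaining block with error $O(K^{-2})$.
\end{lemma}

Part (i) makes it unnecessary to learn the mapping. Part (iii) says that an additive model is locally correct, although its coefficients depend on the levels of the other blocks.

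\subsection{Extrapolation of Block Effects}

Let $\cC$ be the set of $F\in C^\infty[0,1]$ with $\sup|F^{(r)}|\le A_{r+1}$ for all $r\ge0$. The \emph{extrapolation order} $R(\eta)$ is the least $R\ge1$ such that
\[
F\in\cC,\quad F(0)=\cdots=F^{(R-1)}(0)=0\quad\Longrightarrow\quad|F(1)|\le\eta,
\]
and it is infinite if no such $R$ exists.

\begin{lemma}\label{lem:extra}
(i) If $R=R(\eta)<\infty$, then there are $c_0,\ldots,c_{R-1}$ such that
\begin{equation}\label{eq:extra}
\Big|F(1)-\sum_{r=0}^{R-1}c_rF^{(r)}(0)\Big|\le\eta\quad\text{for all }F\in\cC.
\end{equation}
(ii) If $M$ has order $d$, then $R(\eta)\le d$. If $M$ is analytic, then $R(\eta)\le C_\Lambda\log(1/\eta)$. If $M$ is log-convex and $\sum M_r/M_{r+1}=\infty$, then $R(\eta)<\infty$.
\end{lemma}

Choose a baseline level $0\in\Omega$. For a set $S$ of blocks, let $z_S$ agree with $z$ on $S$ and equal $0$ elsewhere. The effect of level $\omega$ of block $i$ at the setting $z$ is
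\[
G_i(\omega\mid z)=K\{g(z\text{ with }z_i=\omega)-g(z\text{ with }z_i=0)\}.
\]
Abbreviate it to $\varphi(z)$. We use two estimators of this quantity.

For the \emph{pilot estimator}, draw blocks $i_1,\ldots,i_{R-1}$ independently and uniformly, and form
\begin{equation}\label{eq:pilot}
\sum_{r=0}^{R-1}c_rK^r\,\mathbf 1(i_1,\ldots,i_r\text{ distinct})\sum_{S\subseteq\{i_1,\ldots,i_r\}}(-1)^{r-|S|}\varphi(z_S).
\end{equation}
Then average $n_0$ independent copies. This requires knowledge of $z$ on only a bounded number of blocks, but it uses many values of $\varphi$.

For the \emph{sweep estimator}, let $\gamma=1/\log K$, draw independent uniform variables $\zeta_1,\ldots,\zeta_K$ on $[0,1]$, and set $S_l=\{i':\zeta_{i'}<l\gamma\}$. The estimator is
\begin{equation}\label{eq:sweep}
\sum_{r=0}^{R-1}c_r\gamma^{-r}\sum_{l=0}^r(-1)^{r-l}\binom rl\varphi(z_{S_l}).
\end{equation}
This requires knowledge of $z$ on a vanishing fraction of the blocks, and it uses only $R$ values of $\varphi$.

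\begin{lemma}\label{lem:est}
Fix $z$ and $i$. The expectation of $\max_\omega|\widehat G_i(\omega\mid z)-G_i(\omega\mid z)|$ is at most $\eta+O(n_0^{-1/2})$ for the pilot estimator and at most $\eta+o(1)$ for the sweep estimator, uniformly in $f$, $z$ and $i$.
\end{lemma}

\subsection{The Sequential Scheme}

Split the blocks into batches $I_1,\ldots,I_m$ of size at most $\lceil K/m\rceil$. A \emph{greedy pass from $z^{(0)}$} proceeds as follows. For $a=1,\ldots,m$, it obtains $z^{(a)}$ from $z^{(a-1)}$ by giving each block $i\in I_a$ the level that maximizes an estimate of $G_i(\cdot\mid z^{(a-1)})$. Ties are broken in a fixed order. The random draws are shared within a batch and independent between batches.

Algorithm~\ref{alg} uses two kinds of pass. Its pilot stage finds a rule that can compute any one coordinate of a nearly optimal setting, at a large but bounded cost. Its sweep applies that rule to only $o(K)$ blocks and treats all blocks with the cheaper estimator.

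\begin{algorithm}[ht]
\caption{Pilot-and-sweep optimization for QS factors}\label{alg}
\begin{algorithmic}
\STATE \textbf{1.} Set $\eta=\eps/14$ and $R=R(\eta)$. Form the blocks of Lemma~\ref{lem:block}.
\STATE \textbf{2.} Make the draws of the pilot estimator for each batch. Let $T$ be the set of all blocks drawn. For each $y\in\Omega^T$, let $z^y$ denote the result of the greedy pass from any setting that equals $y$ on $T$. Compute coordinates of $z^y$ only when they are needed.
\STATE \textbf{3.} Estimate each $g(z^y)$ from a fresh bounded sample, using \eqref{eq:value} below. Let $\widetilde z$ be the candidate with the largest estimate.
\STATE \textbf{4.} Make a greedy pass from $\widetilde z$ with the sweep estimator. Obtain the values of $\varphi$ in \eqref{eq:sweep} from additive fits on $\Omega_0$. Return the resulting setting.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
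If $R(\eps/14)<\infty$, then Algorithm~\ref{alg} gives
\[
N_0(k,\eps)\le C_t\,R(\eps/14)\,\ell_t(\eps)\,\eps^{-(t+1)}\,k+o(k),
\]
where $C_t$ depends only on $t$. Moreover, for large $k$, the value $\max f$ can be estimated with mean absolute error at most $\eps$ from a number of runs that does not depend on $k$.
\end{theorem}

\section{Optimal Run Sizes for Computer Experiments}\label{sec:opt}

\subsection{Runs per Component}

A noiseless output is a real number, and a single run varies all $k$ components at once. One might therefore hope to share runs among components and beat the bound of Theorem~\ref{thm:upper}. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $t$, $M$ and $\eps\le1/217$, and for all large $k$,
\[
N_0(k,\eps)\ge c\,\lfloor1/(31\eps)\rfloor^{t+1}k.
\]
The bound holds even if the response is additive and the mapping is known.
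\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:extra} combine to give the first three noiseless entries of Table~\ref{tab:main}.

\begin{corollary}
Let $t\ge3$, let $\eps\le1/217$ and let $k$ be large. If $M$ has finite order, then $N_0(k,\eps)$ lies between two constant multiples of $k\eps^{-(t+1)}$. If $M$ is analytic, the upper bound has an extra factor $\log(1/\eps)$. For $t=2$, both upper bounds have a further factor $\log^2(1/\eps)$. The constants depend only on $t$ and $M$.
\end{corollary}

Theorem~\ref{thm:lower} also shows what the latent mapping contributes. Additive responses with bounded but otherwise unrestricted position effects include those of Example~\ref{ex:add} for every $t$. Without a mapping of bounded dimension, no linear run size is sufficient.

\subsection{The Boundary between Linear and Exponential Run Sizes}

\begin{theorem}\label{thm:dich}
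Let $M$ be log-convex. There is $\eps_0>0$ such that, for every fixed $\eps<\eps_0$:\\
(i) if $\sum_rM_r/M_{r+1}=\infty$, then $N_0(k,\eps)=\Theta(k)$;\\
(ii) if $\sum_rM_r/M_{r+1}<\infty$, then $N_0(k,\eps)=e^{\Theta(k)}$.
\end{theorem}

There is no intermediate regime. For instance, $M_r=2(r!)^a$ gives a linear run size for $0\le a\le1$ and an exponential one for every $a>1$. The hard responses in part (ii) have the form \eqref{eq:state}, with a scalar state and an infinitely differentiable $\psi$ that vanishes below a threshold. Smoothness of the mechanism alone therefore does not make a QS experiment tractable.

\section{Optimal Run Sizes for Physical Experiments}\label{sec:noise}

Algorithm~\ref{alg} relies on very small differences between outputs. Under noise, polynomial run sizes remain possible, but the exponent now depends on the interactions.

\begin{theorem}\label{thm:noise}
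Fix $\tau>0$.\\
(i) If $R=R(\eps/14)<\infty$, then $N_\tau(k,\eps)\le k^{\max(R,2)+o(1)}$.\\
(ii) If $M$ has order $d$, then $N_\tau(k,\eps)=k^{\max(d,2)+o(1)}$ for every sufficiently small $\eps$.\\
(iii) If $M$ is analytic, then $k^{c\log(1/\eps)}\le N_\tau(k,\eps)\le k^{C\log(1/\eps)}$ for every sufficiently small $\eps$ and all large $k$, where $c,C>0$ depend only on $\Lambda$.
\end{theorem}

The strategy for part (i) finds a bounded number of linear summaries that approximately determine the response, and then searches over their values. It computes them by a variant of the noisy power method \citep{hardt2014,huang2021}. Since an experimenter can always add noise, the lower bound of Theorem~\ref{thm:dich}(ii) also holds for $\tau>0$. The same series thus separates polynomial from exponential run sizes in physical experiments.

\section{Discussion}\label{sec:dis}

The results support two modeling choices of \citet{xiao2022}. A low-dimensional shared mapping is what permits a linear run size. An additive working model suffices for the bulk of the search even when the response has interactions of every order, provided that it is refitted at suitable settings.

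The results have limits. They are asymptotic in $k$, and the pilot stage has a very large cost that we have not tried to reduce, so Algorithm~\ref{alg} is not a recipe for experiments with a handful of components. They do not show that expected improvement attains the optimal run size. Condition \eqref{eq:hier} describes many components with comparably small effects. It excludes strong interactions between adjacent positions, such as the travel times in the traveling salesman problem. Finally, we do not know whether the factors $R(\eps/14)$ and $\ell_t(\eps)$ in Theorem~\ref{thm:upper} are necessary. For $t=1$, the latter leaves a gap of $1/\eps$.

\section{Supplementary Materials}

\subsection{Proof for Section~\ref{sec:model}}

\pf{Theorem~\ref{thm:state}}
Put $L=4B/\rho$. By Cauchy's estimate, $\psi$ and $V_h(x,u,\cdot)$ are $L$-Lipschitz on the ball of radius $\rho/2$ around any attainable state. Being bounded by $B$, they are also $L$-Lipschitz between any two attainable states.

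Fix a run with trajectory $(v_j)$ and $r$ disjoint moves. Move $l$ changes the map used in \eqref{eq:state} at one or two positions, and different moves affect different positions. At the positions of move $l$, use the map $V_{\rm old}+\zeta_l(V_{\rm new}-V_{\rm old})$ with $\zeta_l\in\mathbb C$. Let $v_j^\zeta$ be the new trajectory and $\Psi(\zeta)=\psi(v_k^\zeta)$. While $\|v_j^\zeta-v_j\|<\rho/2$, each step multiplies this distance by at most $1+L/k$, and a position of move $l$ adds at most $2B|\zeta_l|/k$. Hence
\[
\|v_j^\zeta-v_j\|\le\frac{4Be^L}k\sum_l|\zeta_l|.
\]
With $c=\min\{1,\rho/(8Be^L)\}$, the function $\Psi$ is therefore holomorphic and bounded by $B$ on $\{\sum|\zeta_l|<ck\}$.

If $r<ck/2$, the contrast in \eqref{eq:hier} equals $\int_{[0,1]^r}\partial_1\cdots\partial_r\Psi$. Cauchy's estimate on polydiscs of radius $ck/(2r)$ bounds it by $B\{2r/(ck)\}^r$. If $r\ge ck/2$, the contrast is at most $2^rB\le B\{4r/(ck)\}^r$. In both cases it is at most $B(4e/c)^rr!/k^r$.

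It remains to check \eqref{eq:map}; the constants below depend only on $B$ and $\rho$. A change of quantity alters one step by $O(|x_h-x_h'|/k)$, and later steps amplify this by at most $e^L$. Now exchange components $h,h'$ at positions $j<j'$, and let $\Delta_l$ be the change in $v_l$. Suppressing the quantities,
\[
\Delta_j=k^{-1}\{V_{h'}(u_j,v_{j-1})-V_h(u_j,v_{j-1})\}=O(1/k),\qquad\Delta_{j'-1}=\Delta_j+O\{(j'-j)/k^2\}.
\]
Step $j'$ adds $k^{-1}\{V_h(u_{j'},v_{j'-1}+\Delta_{j'-1})-V_{h'}(u_{j'},v_{j'-1})\}$. Since $v_{j'-1}-v_{j-1}=O\{(j'-j)/k\}$, this cancels $\Delta_j$ up to $O(\|\delta_j-\delta_{j'}\|_\infty/k)$. The same bound follows for $\Delta_{j'}$ and for the change in $f$. Dividing $f$ by a large constant completes the proof. \hfill$\square$

\subsection{Proofs for Section~\ref{sec:alg}}

\pf{Lemma~\ref{lem:block}}
(i) Fix an optimal run. The positions of block $i$ form a uniformly random $b$-subset of all positions. So do the positions that the components of block $i$ occupy in the optimal run. Let $\mu$ and $\nu$ be the empirical distributions of the latent points of these two subsets.

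We match the subsets by the dyadic argument of \citet{dudley1969}. Match as many points as possible within dyadic cubes of side $2^{-J}$, then within cubes of side $2^{-J+1}$, and so on. The fraction still unmatched after side $2^{-l}$ is $\frac12\sum_Q|\mu(Q)-\nu(Q)|$, summed over the $2^{lt}$ cubes of that side. If $p_Q$ is the fraction of all latent points in $Q$, then $\mu(Q)$ and $\nu(Q)$ have mean $p_Q$ and variance at most $p_Q/b$. The expected unmatched fraction is thus at most $\sum_Q(p_Q/b)^{1/2}\le(2^{lt}/b)^{1/2}$. The expected mean distance of the matching is at most
\[
2^{-J}+\sum_{l=1}^J2^{1-l}(2^{lt}/b)^{1/2}.
\]
With $J=\lceil t^{-1}\log_2b\rceil$, this is $O(b^{-1/t})$ for $t\ge3$, $O(b^{-1/2}\log b)$ for $t=2$, and $O(b^{-1/2})$ for $t=1$. Some $b$ of the stated size makes it at most $\eta/2$. Place each component at its matched position, and round its optimal quantity to a grid of $s=\lceil2/\eta\rceil+1$ values. By \eqref{eq:map}, the expected loss is at most $\eta/2+\eta/4+2b/k$.

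(ii) Any two levels of a block are joined by at most $2b$ moves. Telescoping in each block writes an $r$-fold difference of $g$ as a sum of at most $(2b)^r$ contrasts of the form \eqref{eq:hier}. Now use $bK\le k$.

(iii) Number the components and positions of the block from $1$ to $b$. We first show that a function $u$ on $\Omega$ whose second differences vanish for all disjoint moves has the form $\sum_ha_h(x_h,o_h)$. The increment of $u$ under a move depends only on the positions and quantities of the components involved, because the others can be rearranged by disjoint moves. After subtracting a function of the required form, we may therefore assume that $u$ does not depend on the quantities.

Let $\Delta(h,h';j,j')$ be the increment when $h$ at position $j$ is exchanged with $h'$ at position $j'$. Subtract $\sum_h\theta_{h,o_h}$, where $\theta_{1j}=\theta_{h1}=0$ and otherwise $\theta_{hj}=-\Delta(1,h;1,j)$. Then exchanging component $1$ into or out of position $1$ leaves $u$ unchanged.

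Fix distinct $j,j'\ne1$ and distinct $h,h'\ne1$. Consider an order with $h$ at $1$, component $1$ at $j$, and $h'$ at $j'$, and exchange components $1$ and $h'$. In the orders before and after this exchange, we may also exchange components $1$ and $h$ without changing $u$. This gives $\Delta(h,h';j,j')=\Delta(1,h';j,j')$; call the common value $\phi(h')$. Reversing an exchange reverses its increment, so $\phi(h')=-\phi(h)$ for all distinct $h,h'\ne1$. There are at least three such components, so $\phi=0$. Thus $u$ is constant on the orders with component $1$ at position $1$, and hence everywhere.

The functions $\sum_ha_h(x_h,o_h)$ form a space of dimension at most $b^2s$. Choose $\Omega_0$ so that interpolation in this space exists and is unique, and let $\mathcal I$ be the interpolation operator. The linear map $u\mapsto u-\mathcal Iu$ vanishes whenever all second differences vanish. Since $\Omega$ is finite, $\max|u-\mathcal Iu|$ is at most $C(b,s)$ times the largest absolute second difference. For $g$, that difference is at most $M_2/k^2$. \hfill$\square$

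\pf{Lemma~\ref{lem:extra}}
(i) Give the linear span of $\cC$ the norm whose unit ball is $\cC$. On the subspace where $F(0)=\cdots=F^{(R-1)}(0)=0$, the functional $F\mapsto F(1)$ has norm at most $\eta$. By the Hahn--Banach theorem, it extends to a functional $\mathcal L$ of norm at most $\eta$ on the whole span. Then $F(1)-\mathcal L(F)$ vanishes on the subspace, so it is a linear combination of $F(0),\ldots,F^{(R-1)}(0)$.

(ii) If $M$ has order $d$, each $F\in\cC$ is a polynomial of degree less than $d$. If $M$ is analytic, then $|F^{(r)}|\le4(r+1)!(2\Lambda)^r$. Hence $F$ extends holomorphically, with $|F|\le16$, to the $1/(4\Lambda)$-neighborhood of $[0,1]$. Let $\chi$ map this neighborhood conformally onto the unit disc, with $\chi(0)=0$. If $F$ has a zero of order $R$ at $0$, Schwarz's lemma gives $|F(1)|\le16|\chi(1)|^R$, and $|\chi(1)|<1$.

For the last case we use the Denjoy--Carleman theorem \citep[Theorem 1.3.8]{hormander1990}. It states that if $(B_r)$ is positive and log-convex with $\sum B_r/B_{r+1}=\infty$, then a function on an interval with $|F^{(r)}|\le B_r$ for all $r$, which vanishes with all its derivatives at one point, is identically zero. This applies to $B_r=A_{r+1}$. If $R(\eta)=\infty$, there are $F_R\in\cC$ vanishing to order $R$ at $0$ with $|F_R(1)|>\eta$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly with all derivatives. Its limit lies in $\cC$, is flat at $0$ and is nonzero at $1$, a contradiction. \hfill$\square$

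\pf{Lemma~\ref{lem:est}}
The function $\varphi$ does not depend on block $i$. By Lemma~\ref{lem:block}(ii), its $r$-fold differences are at most $A_{r+1}/K^r$ for all $r\ge0$. Let $S$ contain each block independently with probability $\lambda$, and put $F(\lambda)=\E\varphi(z_S)$. Then $F(1)=\varphi(z)$, and $F^{(r)}(\lambda)$ is the sum, over ordered $r$-tuples of distinct blocks, of the expected $r$-fold difference in those blocks. Hence $F\in\cC$.

The variable \eqref{eq:pilot} has mean $\sum c_rF^{(r)}(0)$ and is bounded by $\sum|c_r|A_{r+1}$. By \eqref{eq:extra}, the pilot estimator has bias at most $\eta$ and standard deviation $O(n_0^{-1/2})$.

The mean of \eqref{eq:sweep} is the same sum with $F^{(r)}(0)$ replaced by a difference quotient of step $\gamma$, which differs from it by at most $r\gamma A_{r+2}$. Changing one $\zeta_{i'}$ changes $\varphi(z_{S_l})$ by at most $A_2/K$, so the Efron--Stein inequality bounds its variance by $A_2^2/K$. The sweep estimator thus has bias at most $\eta+O(\gamma)$ and standard deviation $O(\gamma^{-R}K^{-1/2})=o(1)$.

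In both cases, the expected maximum error is at most the largest bias plus the sum of the $|\Omega|$ standard deviations. \hfill$\square$

\pf{Theorem~\ref{thm:upper}}
Condition on the blocks, and take an integer $m\ge\max(1,A_2/\eta)$.

\emph{Loss in a greedy pass.} For $i\in I_a$, let $e_i$ be the maximum error in the estimate of $G_i(\cdot\mid z^{(a-1)})$. Changing block $i$ alone in $z^{(a-1)}$ to its chosen level lowers $g$ by at most $2e_i/K$. If $l$ other blocks have been changed first, this increment is altered by at most $lA_2/K^2$. Summing over blocks and batches gives, for $K\ge m$,
\begin{equation}\label{eq:greedy}
g(z^{(m)})\ge g(z^{(0)})-\frac2K\sum_ie_i-\frac{A_2}{2K^2}\sum_a|I_a|^2\ge g(z^{(0)})-\frac2K\sum_ie_i-\eta.
\end{equation}
For a fixed $z^{(0)}$, the setting $z^{(a-1)}$ is independent of the draws for batch $a$, so Lemma~\ref{lem:est} applies to each $e_i$.

\emph{Step 2.} Choose $n_0$ so that the pilot bound in Lemma~\ref{lem:est} is at most $2\eta$. Then $|T|\le mn_0R=O(1)$. A pass with the pilot estimator reads its starting setting only on $T$, so $z^y$ is well defined. The decision for block $i$ uses only earlier decisions on $T$ and runs that are at baseline outside $T\cup\{i\}$. Consequently $|\Omega|^{|T|+1}=O(1)$ runs determine $z_i^y$ for all $y$. One of the candidates is the result of the pass from a fixed maximizer of $g$. By \eqref{eq:greedy},
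\[
\E\max_yg(z^y)\ge\max g-5\eta.
\]

\emph{Step 3.} For any $z$, telescoping gives
\begin{equation}\label{eq:value}
g(z)=g(0)+\frac1K\sum_{i=1}^KG_i\big(z_i\mid z_{\{1,\ldots,i-1\}}\big).
\end{equation}
Draw $i$ uniformly and apply one copy of \eqref{eq:pilot} to the $i$th term. The result is bounded, has mean within $\eta$ of $g(z)-g(0)$, and needs at most $R$ coordinates of $z$. There are $O(1)$ candidates. Averaging a sufficiently large constant number of copies thus estimates all $g(z^y)$ with expected maximum error at most $2\eta$, using $O(1)$ runs. It follows that $\E g(\widetilde z)\ge\max g-9\eta$. With Lemma~\ref{lem:block}(i), it also follows that the largest estimate has mean absolute error at most $8\eta$ for $\max f$. This proves the last assertion of the theorem.

\emph{Step 4.} Condition on $\widetilde z$. By Lemma~\ref{lem:block}(iii), the additive fits give each value of $\varphi$ with error $O(1/K)$. This changes \eqref{eq:sweep} by $O(\gamma^{-R}/K)=o(1)$. By Lemma~\ref{lem:est} and \eqref{eq:greedy}, the pass loses at most $3\eta+o(1)$ in expectation. The total regret is at most $\eta+9\eta+3\eta+o(1)<\eps$.

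The fits take at most $Rb^2s$ runs per block, and so at most $Rbsk$ runs in all. The pass needs $\widetilde z$ only on the $m$ sets $S_{R-1}$. Their total size is at most $2mR\gamma K$ with probability $1-o(1)$. Otherwise we stop, which adds $o(1)$ to the regret. Computing these coordinates costs $O(k/\log k)$ runs. The bounds on $b$ and $s$ finish the proof. \hfill$\square$

\subsection{Proofs for Section~\ref{sec:opt}}

\pf{Theorem~\ref{thm:lower}}
We adapt the set-disjointness argument of \citet{baryossef2004} to exact real outputs. Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, and recall that $H$ is a metric with ${\rm TV}\le\sqrt2H$. We use two published facts.
\begin{itemize}
\item[(a)] A section of the unit cube by an affine subspace of codimension $n$ has volume at most $2^{n/2}$. This is the theorem of \citet{ball1989} for central sections, and parallel sections are no larger by the Brunn--Minkowski inequality.
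\item[(b)] If a fair bit selects between the laws $P$ and $P'$, its mutual information with the observation is at least $(\log2)H^2(P,P')$ nats \citep{baryossef2004}.
\end{itemize}

\emph{The responses.} Let $p=\lfloor1/(31\eps)\rfloor\ge7$, and divide $[0,1]^{t+1}$ into $Q=p^{t+1}\ge49$ equal cubes. Spread $\delta_1,\ldots,\delta_k$ as evenly as possible over the $p^t$ centers of the corresponding cubes of $[0,1]^t$. For a cube $C$ with center $y_C$, let $\psi_C(y)=(1-2p\|y-y_C\|_\infty)_+$. Put $D=kQ$ and, for $\theta\in[0,3]^D$,
\[
f_\theta(\bw)=\frac1{6p}\cdot\frac1k\sum_h\sum_C\theta_{hC}\,\psi_C(x_h,\delta_{o_h}).
\]
This response is additive in the sense of Example~\ref{ex:add}. Each output is a known linear functional of $\theta$.

Independently for each index $e=(h,C)$, draw a label $W_e$ that equals $*$ with probability $3/Q$ and is otherwise equally likely to be $1$ or $2$. If $W_e=*$, set $X_e=Y_e=1$. If $W_e=1$, let $X_e$ be a fair bit and $Y_e=0$. If $W_e=2$, reverse these roles. Let $U,V$ be independent and uniform on $[0,0.1]^D$, and set $\theta=(X+U)+(Y+V)$. It suffices to bound the average regret of a deterministic strategy with $n\le cD$ runs.

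Measure responses in units of $1/(6p)$. Each component has a starred cube with probability at least $1-e^{-3}>0.95$. Let each such component choose one of its starred cubes uniformly. By symmetry and independence, the demand for each latent point exceeds its supply of positions by only $O(\sqrt k)$ in expectation. Hence $\E\max f_\theta\ge1.9-o(1)$. The recommendation selects one cube for each component. Its value is at most $1.2+\rho$, where $\rho$ is the fraction of selected cubes that are starred. We show that $\E\rho\le1/2$. In the original units, the regret is then at least $\{0.2-o(1)\}/(6p)>\eps$.

\emph{Information in the outputs.} Reveal the value of each queried functional on $X+U$ and on $Y+V$ separately. By Gram--Schmidt orthogonalization and padding, we may assume that there are exactly $n$ orthonormal query vectors, each determined by the earlier answers. Let $\Pi\in\mathbb R^{2n}$ be the transcript.

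Passing to coordinates along the successive query vectors preserves Lebesgue measure. Indeed, each step applies to the remaining coordinates an orthogonal map that depends only on those already revealed. Given $(X,Y)$, the density of $\Pi$ is therefore a product $a_X(\Pi)b_Y(\Pi)$. Here $a_X(\Pi)$ is $10^D$ times the volume of the section of $X+[0,0.1]^D$ cut out by the queries and answers in $\Pi$, and $b_Y$ is defined likewise. By (a), each factor is at most $(10\sqrt2)^n$. The conditional differential entropy of $\Pi$ is thus at least $-n\log200$. The squared length of $\Pi$ is at most $2.42D$, so its entropy is at most $n\log(2\pi e\cdot1.21D/n)$. Hence
\[
I:=I(X,Y;\Pi)\le n\log(4200D/n).
\]

\emph{Information needed to find stars.} The pairs $(X_e,Y_e)$ are independent given $W$, and $\Pi$ is independent of $W$ given $(X,Y)$. Therefore
\[
\sum_eI(X_e,Y_e;\Pi\mid W)\le I(X,Y;\Pi\mid W)\le I.
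\]
Fix $e$ and condition on the other labels. The other entries of $X$ are then independent of the other entries of $Y$. So the law $P^e_{uv}$ of $\Pi$ given $(X_e,Y_e)=(u,v)$ has a density of the form $\bar a_u\bar b_v$. This implies
\[
H(P^e_{00},P^e_{11})=H(P^e_{01},P^e_{10})\le H(P^e_{00},P^e_{01})+H(P^e_{00},P^e_{10}).
\]
Each of the labels $1$ and $2$ has probability at least $1/4$. By (b), $I(X_e,Y_e;\Pi\mid W)\ge\E H^2(P^e_{00},P^e_{11})/16$. The Cauchy--Schwarz inequality now gives
\[
\frac1D\sum_e\E\,{\rm TV}(P^e_{00},P^e_{11})\le\sqrt{32I/D}.
\]
Let $\mathcal E_e$ be the event that $e$ is selected, which is determined by $\Pi$. Since $\Pr(X_e=Y_e=0)\ge1/4$ and exactly $k$ indices are selected, $\sum_e\E P^e_{00}(\mathcal E_e)\le4k$. Thus
\[
\E\rho=\frac3D\sum_e\E P^e_{11}(\mathcal E_e)\le\frac{12}Q+3\sqrt{32I/D}.
\]
This is at most $1/2$ when $c$ is a sufficiently small absolute constant. \hfill$\square$

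\pf{Theorem~\ref{thm:dich}}
Part (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:extra}. The upper bound in (ii) follows from Lemma~\ref{lem:block}(i) by trying all $|\Omega|^K\le(bs)^k$ settings.

For the lower bound, we use \citet[Theorem 1.3.5]{hormander1990}. If $a_0\ge a_1\ge\cdots>0$ is summable, there is a compactly supported smooth probability density $u$ with $|u^{(r)}|\le2^r/(a_0\cdots a_r)$. Take $a_r=2M_{r-1}/M_r$ for $r\ge2$ and $a_0=a_1=a_2$. Translate $u$ so that its support starts at $2/3$, and multiply it by a small constant. The resulting $F$ vanishes on $[0,2/3]$, satisfies $|F'|\le1$ and $|F^{(r)}|\le M_r$, and has a positive maximum $F_*$ on $[0,1]$. For $\sigma\in\{0,1\}^k$, put
\begin{equation}\label{eq:ridge}
f_\sigma(\bw)=F(\lambda_\sigma(\bx)),\qquad\lambda_\sigma(\bx)=1-\frac1k\sum_h|x_h-\sigma_h|.
\end{equation}
Disjoint moves shift $\lambda_\sigma$ additively, each by at most $1/k$, so $f_\sigma\in\cF_k(t,M)$.

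Let $\sigma$ be uniform. For fixed $\bx$, Hoeffding's inequality gives $\Pr\{\lambda_\sigma(\bx)>2/3\}\le e^{-k/18}$. Consider the $n$ runs and the recommendation that a strategy produces when every output is zero. With probability at least $1-(n+1)e^{-k/18}$, the response $f_\sigma$ vanishes at all of them, and the strategy behaves identically on $f_\sigma$. Regret below $F_*/2$ therefore requires $n+1>e^{k/18}/2$. \hfill$\square$

\subsection{Proofs for Section~\ref{sec:noise}}

\pf{Theorem~\ref{thm:noise}(i)}
Form the blocks of Lemma~\ref{lem:block} with $\eta=\eps/14$. Put $q=|\Omega|$ and $D=Kq$, and index $\mathbb R^D$ by the pairs $e=(i,\omega)$. Write $\langle u,v\rangle=u^\top v/D$. Let $\|\cdot\|$ be the root mean square of the entries of a vector or array, and let $|\cdot|_2$ be the Euclidean norm.

\emph{Step 1: low-order derivatives control the response.} Let $\Phi(u)$ be the mean of $g$ when the blocks take independent levels with probabilities
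\[
\mu_i(\omega)=\frac1q+u_{i\omega}-\frac1q\sum_{\omega'}u_{i\omega'}.
\]
Wherever these are nonnegative, each partial derivative of $\Phi$ of order $r\ge1$ is zero or an average of $r$-fold differences. It is thus at most $A_r/K^r$ in absolute value. The symmetric array $T_r=D^r\nabla^r\Phi(0)$ therefore has bounded entries. Let $T_rv$ denote its contraction with $v/D$ in one index.

Let $u^z$ be the indicator vector of $\{(i,z_i)\}$, and put $F_z(\lambda)=\Phi(\lambda u^z)$. Then $F_z(1)=g(z)$ and $F_z'\in\cC$. Apply \eqref{eq:extra} to $F_z'(\lambda\,\cdot)$ and integrate over $\lambda\in[0,1]$. This shows that $g(z)$ is within $\eta$ of $\Phi(0)+\sum_{r=1}^Rc_{r-1}F_z^{(r)}(0)/r$. For $v=u^z-u^{z'}$ we have $\|v\|\le1$, and telescoping gives $|F_z^{(r)}(0)-F_{z'}^{(r)}(0)|\le r\|T_rv\|$. Hence
\begin{equation}\label{eq:close}
|g(z)-g(z')|\le2\eta+\sum_{r=1}^R|c_{r-1}|\,\|T_rv\|.
\end{equation}

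\emph{Step 2: a bounded number of summaries.} Fix an integer $m\ge1$ and a small $\kappa>0$. For $r=1$, put $y=T_1$, so that $\|T_1v\|=|\langle y,v\rangle|$. For $2\le r\le R$, draw independent random sign vectors $\xi,\xi_3,\ldots,\xi_r$, and put
\[
H=D^{r/2}\,\nabla^2\partial_{\xi_3}\cdots\partial_{\xi_r}\Phi(0),\qquad y=\sqrt D\,H^m\xi.
\]
Averaging over the signs gives $\E\|Hv\|^2=\|T_rv\|^2$ and $\E\langle y,v\rangle^2=\E\|H^mv\|^2$. The matrix $H$ is symmetric, so $\|H^mv\|^2\ge\|Hv\|^{2m}$ when $\|v\|\le1$. By Jensen's inequality, $\E\langle y,v\rangle^2\ge\|T_rv\|^{2m}$.

Repeated use of Khintchine's inequality shows that the entries of $DH$ have bounded moments of each fixed order. Hence $\E\|y\|^4\le3\E(\sum H_{ee'}^2)^{2m}=O(1)$. For independent copies $y_1,\ldots,y_p$, bounding the operator norm by the Hilbert--Schmidt norm gives
\[
\E\sup_{\|v\|\le1}\Big|\frac1p\sum_a\langle y_a,v\rangle^2-\E\langle y,v\rangle^2\Big|\le(\E\|y\|^4/p)^{1/2}.
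\]
Take $p$ to be a large constant, and pool the vectors for all $r$. With probability at least $1-2\kappa$, their norms are bounded by a constant and
\begin{equation}\label{eq:sketch}
\|T_rv\|^{2m}\le\kappa+\max_a\langle y_a,v\rangle^2\qquad(2\le r\le R,\ \|v\|\le1).
\end{equation}

\emph{Step 3: measuring the summaries.} In this step, $\lesssim$ denotes an inequality that holds up to a fixed power of $\log D$ with probability $1-o(1)$. Put $\beta=D^{1/(2m)}$.

Suppose $\|u\|_\infty\le1/(4q)$. Draw $Z$ from $\prod\mu_i$, observe the outputs at $Z$ and at the baseline, and multiply their difference by the score vector with entries $\{\mathbf 1(Z_i=\omega)-1/q\}/\mu_i(Z_i)$. This is unbiased for $\nabla\Phi(u)$. Its product with a fixed vector $a$ is a product of two sub-Gaussian variables, with scales $O(1)$ and $O(|a|_2)$. By Bernstein's inequality, the average of $n$ copies has error at most $|a|_2n^{-1/2}\log^2D$ in direction $a$, except with probability smaller than any power of $1/D$. In particular, $O(D^2\beta^2)$ runs estimate $T_1$ with maximum error $o(1)$.

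Now let $r\ge2$ and $\|u\|_\infty\lesssim1$. We have $Hu=D^{r/2}\partial_u\partial_{\xi_3}\cdots\partial_{\xi_r}\nabla\Phi(0)$. Approximate these $r-1$ directional derivatives by a fixed finite-difference formula with step $1/\beta$ that is exact for polynomials of degree less than $J$. It has $O(1)$ nodes, all admissible for large $D$, and coefficients $O(\beta^{r-1})$. By the derivative bounds of Step 1, its bias in each coordinate is $\lesssim\beta^{r-1-J}$. A large constant $J$ makes this at most $D^{-r-2}$. Use $n=\lceil D^r\beta^{2r+2}\rceil$ fresh copies at each node. We obtain $\beta Hu$ with an error $\Delta$ such that $|a^\top\Delta|\lesssim|a|_2/\beta$, simultaneously for the coordinate vectors and the rows of $H$.

Hoeffding's inequality, applied to one sign vector at a time, gives $\max|H_{ee'}|\lesssim1/D$. Thus $H$ increases the maximum norm by a factor $\lesssim1$, its rows have Euclidean norm $\lesssim D^{-1/2}$, and
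\[
\|H\xi\|_\infty\lesssim D^{-1/2},\qquad\|\Delta\|_\infty\lesssim1/\beta,\qquad\|H\Delta\|_\infty\lesssim D^{-1/2}/\beta.
\]
Start from $u_0=\xi$, and measure $u_j=\beta Hu_{j-1}+\Delta_j$ for $j=1,\ldots,m$. Then
\[
u_j=\beta^jH^j\xi+\sum_{l=1}^j\beta^{j-l}H^{j-l}\Delta_l.
\]
Since $\beta^m=\sqrt D$, induction gives $\|u_j\|_\infty\lesssim1$, as the next measurement requires. It also gives $\|u_m-y\|_\infty\lesssim1/\beta$. We thus obtain estimates $\widehat y_a$ of all the summaries, with error $o(1)$, from $O(D^{\max(R,2)+(R+1)/m})$ runs.

\emph{Step 4: the final search.} Group the settings $z$ according to the cube of side $\kappa$ that contains $(\langle\widehat y_a,u^z\rangle)_a$. On the events above there are $O(1)$ groups; if their number exceeds that bound, stop. For two settings in the same group, $|\langle y_a,v\rangle|\le2\kappa$ for all $a$. By \eqref{eq:close} and \eqref{eq:sketch}, their responses differ by at most $3\eta$ if $\kappa$ is small enough. Replicate one representative of each group a large constant number of times and recommend the best, at an expected loss of at most $\eta$. Including the loss from the blocks and the exceptional events, the regret is at most $5\eta+4\kappa+o(1)<\eps$. Since $m$ is arbitrary, the result follows. \hfill$\square$

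\pf{Theorem~\ref{thm:noise}(ii) and (iii)}
The upper bounds follow from part (i) and Lemma~\ref{lem:extra}. For the lower bounds we use \eqref{eq:ridge} with uniform $\sigma$, as in the ridge constructions of \citet{huang2021} and \citet{rajaraman2024}.

First take $F(\lambda)=\lambda$, which gives an additive response. Changing one $\sigma_h$ changes every mean output by at most $1/k$. By Pinsker's inequality, the two laws of the data are within $\sqrt n/(2k\tau)$ in total variation. The regret is $k^{-1}\sum_h\E|\widehat x_h-\sigma_h|$, whose average over $\sigma$ is at least $\frac12\{1-\sqrt n/(2k\tau)\}$. Hence $N_\tau(k,\eps)\ge k^2\tau^2$ for $\eps<1/4$.

Next take $F(\lambda)=a(\lambda-1/2)^d$, with $a>0$ so small that $|F'|\le1$ and $|F^{(r)}|\le M_r$ on $[0,1]$. Suppose that $\eps<F(1)$ and $n=o\{(k/\log k)^d\}$. Call $\bx$ central if $|\lambda_\sigma(\bx)-1/2|\le(d\log k/k)^{1/2}$. If the outputs are pure noise, then $\sigma$ is independent of the strategy's choices. By Hoeffding's inequality, all runs and the recommendation are then central with probability at least $1-2(n+1)k^{-2d}$.

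Let $\widetilde f_\sigma$ equal $f_\sigma$ at central points and zero elsewhere. The Kullback--Leibler divergence between the data under pure noise and under $\widetilde f_\sigma$ is at most $na^2(d\log k/k)^d/(2\tau^2)=o(1)$. So all these points are central with probability $1-o(1)$ under $\widetilde f_\sigma$. This event has the same probability under $f_\sigma$. The average regret is therefore $F(1)-o(1)>\eps$, and $N_\tau(k,\eps)\ge k^{d-o(1)}$.

This proves (ii). For analytic $M$ we can take $a=2^{-d}$ for every $d$, since then $|F^{(r)}|\le2^{-d}\binom drr!\le r!$. Now $F(1)=4^{-d}$, and choosing the largest $d$ with $4^{-d}>\eps$ proves (iii). \hfill$\square$

\end{document}
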